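\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{How Few Nodes Can Hold the Truth in a Reciprocal Timely Gossip Network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the information mutation model of Kaswan and Ulukus on an arbitrary topology. A source updates $n$ nodes at equal rates, each gossiped packet mutates with a fixed probability $p\in(0,1)$, and truth wins ties between packets of the same version. We ask how small the expected number of truthful nodes can be if the network is reciprocal, i.e., each link has the same rate in both directions. The minimum is $n^{1/3+o(1)}$ for every $p<1/3$, however small. It then falls in steps, to $n^{1/4+o(1)}$ for $1/3<p<3/7$, to $n^{1/5+o(1)}$ for $3/7<p<1/2$, and so on. A one-line recursion gives all the thresholds, and we determine the exponent at every $p$ that is not itself a threshold. The lower bound holds for arbitrary reciprocal rates, and trees with equal link rates attain the exponent. Without reciprocity, the expected number of truthful nodes can be $O(\log^2 n)$.
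\end{abstract}

\section{Introduction}

In this work, we determine how much misinformation a network topology can cause in age-based gossip. A source generates new versions with rate $\lambda_e$ and sends its current version to each of $n$ nodes with rate $\lambda_s/n$. Nodes pass their packets to their neighbors and keep the newest version they have seen. Packets from the source are accurate, whereas each inter-node transmission turns into misinformation with probability $p$. A node that sees an accurate and a mutated copy of the same version keeps the accurate one. The quantity of interest is the long-term expected fraction $F$ of nodes that hold the truth.

Kaswan and Ulukus \cite{KU} introduced this model for the fully connected network. They computed $F$ by a stochastic hybrid system (SHS) recursion and observed that misinformation is worst at moderate gossip rates. Slow gossip leaves the packets of the source undisturbed, while fast gossip lets accurate copies catch up with mutated ones. It is natural to ask what these two protections guarantee when the topology and all link rates are chosen against the truth. For instance, a software vendor may know nothing about the overlay through which its users share releases, except that sharing is mutual. How many users are guaranteed, on average, to hold an intact copy?

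The effect of topology on freshness has been studied extensively since the work of Yates \cite{Yates}; see the survey \cite{survey}. In particular, Maranzatto and Michelen \cite{MM} identify the age at a node of any network with a first passage time. Less is known about accuracy. Tekez, Bastopcu and Gezici \cite{TBG} study the accuracy of fully connected nodes that track a Markov source. Besides \cite{KU}, the work closest to ours is that of Maranzatto, Srivastava and Ulukus \cite{MSU}. They express accuracy through hop counts when nodes reject repeated copies of a version, compare the ring with the fully connected network, and leave open a first passage analysis of the rule of \cite{KU}. Under their rule, the expected number of truthful nodes can stay bounded as $n$ grows (Section~\ref{sec:analysis}). We know of no earlier guarantee for the rule of \cite{KU} that holds across topologies and grows with $n$.

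We show that reciprocal links guarantee polynomially many truthful nodes, and we find the best exponent. There are explicit thresholds $0=p_2<p_3<p_4<\cdots$, tending to $1$, such that the least possible value of $nF$ is $n^{1/\ell+o(1)}$ whenever $p_{\ell-1}<p<p_\ell$. Thus a mutation probability of $0.001$ is as harmful as one of $0.3$, as far as the worst-case exponent is concerned. At a threshold $p=p_\ell$, we only show that the exponent lies between $1/(\ell+1)$ and $1/\ell$.

\section{System Model and Graphical Characterization}

Let $\mathcal N=\{1,\dots,n\}$ and $q=1-p$. Node $i$ transmits to node $j$ with rate $\lambda_{ij}\ge0$. Version changes, source updates and transmissions are independent Poisson processes. The network is \emph{reciprocal} if $\lambda_{ij}=\lambda_{ji}$ for all $i,j$, and it has \emph{budget} $\lambda$ if $\sum_j\lambda_{ij}\le\lambda$ for all $i$. The network of \cite{KU} has $\lambda_{ij}=\lambda/(n-1)$.

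Node $i$ stores a version number $V_i$ and an accuracy $T_i\in\{0,1\}$. A source update gives it the current version with accuracy $1$. A transmission from $i$ is, independently of everything else, \emph{honest} with probability $q$. It carries $(V_i,T_i)$ if it is honest and $(V_i,0)$ otherwise. The receiver keeps the packet with the larger version number, and breaks ties in favor of accuracy $1$. We write
\[
F_i=\lim_{t\to\infty}\Pp(T_i(t)=1),\qquad T=nF=\sum_{i}F_i .
\]

The thresholds come from the recursion
\begin{equation}\label{eq:w}
w_1=1,\qquad w_k=\min_{\substack{a+b=k\\ a,b\ge1}}\frac{p\,w_a+w_b}{2}\quad(k\ge2).
\end{equation}
For $p<1$, the sequence $w_k$ is strictly decreasing. Indeed, $w_2<w_1$, and if $(a,b)$ attains $w_k$, then inductively $w_{k+1}\le(pw_a+w_{b+1})/2<w_k$. For $k\ge2$, $w_k$ is continuous and strictly increasing in $p$, going from $2^{1-k}$ at $p=0$ to $1$ at $p=1$. Let $p_k$ be the value of $p$ at which $w_k=1/2$. Then $0=p_2<p_3<\cdots$, and we show in Section~\ref{sec:analysis} that $p_k\to1$.

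\begin{theorem}\label{thm}
Fix $p\in(0,1)$ and an integer $\ell\ge3$.

(a) If $p<p_\ell$, there is $c=c(p,\ell)>0$ such that every reciprocal network on $n\ge3$ nodes, with any link rates and any $\lambda_e,\lambda_s>0$, satisfies
\[
T\ge c\,n^{1/\ell}/(\log n)^3 .
\]

(b) If $p>p_{\ell-1}$ and $\lambda_e,\lambda_s,\lambda>0$ are fixed, then for all large $n$ there is a reciprocal tree network on $n$ nodes, with equal link rates and budget $\lambda$, that satisfies
\[
T\le n^{1/\ell}e^{O(\sqrt{\log n})}.
\]
\end{theorem}

We analyze the model through a graphical representation \cite{Harris}, read backward in time as in \cite{MM}. Rescale time so that the source updates each node with rate $1$. Versions then change with rate $\nu=n\lambda_e/\lambda_s$. From now on, time runs backward from a steady-state observation instant, which is time $0$. If $j$ transmitted to $i$ at time $s$, we draw an \emph{arrow} from $i$ to $j$ at time $s$ and mark whether it was honest.

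A \emph{path} of duration $d$ is a right-continuous step function $\gamma:[0,d]\to\mathcal N$. It is \emph{open} if each of its jumps follows an arrow; it need not follow every arrow it meets. Let $S_U(t)$ be the set of endpoints of open paths of duration $t$ that start in $U\subseteq\mathcal N$, and write $S_x=S_{\{x\}}$. Define $A_x(t)\subseteq S_x(t)$ in the same way, using honest arrows only. The pair $(A_x,S_x\setminus A_x)$ is a pathwise version of the pair of sets in the SHS test function of \cite{KU}.

We use two symmetries. First, the honest arrows have the law of all the arrows with time stretched by $1/q$. In particular, $A_x(t)$ has the law of $S_x(qt)$. Second, in a reciprocal network, reversing both time and the direction of every arrow preserves the law of the arrows on an interval. We call this operation \emph{reversal}.

Let $\tau_x$ be the first time $t$ at which the source updates a node of $S_x(t)$, and define $\tilde\tau_x\ge\tau_x$ likewise from $A_x(t)$.

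\begin{lemma}\label{lem:dual}
In any network, $F_x=\E e^{-\nu(\tilde\tau_x-\tau_x)}$. Consequently,
\begin{equation}\label{eq:low}
F_x\ge\int_0^\infty\E\big[|A_x(t)|\,e^{-t|S_x(t)|}\big]\,dt,
\end{equation}
and for all $s<t$,
\begin{equation}\label{eq:up}
F_x\le\Pp(\tau_x>s)+e^{-\nu(t-s)}+t\,\E|A_x(t)| .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\tilde V_i\le V_i$ be the version that node $i$ would hold if all mutated transmissions were deleted, initialized at $V_i-1+T_i$. We claim that $T_i=1$ exactly when $\tilde V_i=V_i$. A source update preserves this property. A mutated transmission leaves $\tilde V_i$ unchanged, and either raises $V_i$ and sets $T_i=0$, or has no effect. After an honest transmission from $j$ to $i$, we have $\max(\tilde V_i,\tilde V_j)=\max(V_i,V_j)$ exactly when one of the two nodes held the larger version accurately. This is the update rule for $T_i$, so the claim holds.

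Now $V_x$ and $\tilde V_x$ are the versions that the source held at times $\tau_x$ and $\tilde\tau_x$. Both times are almost surely finite, so the initial state plays no role in the limit. The two versions agree exactly when no version change falls between these times, which gives the formula for $F_x$.

Given the arrows, the probability that $\tau_x=\tilde\tau_x$ is $\int_0^\infty|A_x(t)|\exp(-\int_0^t|S_x(s)|\,ds)\,dt$. This gives \eqref{eq:low}. For \eqref{eq:up}, use $\Pp(\tilde\tau_x\le t)\le t\,\E|A_x(t)|$, and note that $\tilde\tau_x-\tau_x>t-s$ when $\tau_x\le s$ and $\tilde\tau_x>t$.
\end{IEEEproof}

\section{Lower and Upper Bound Derivations}

We begin with an informal guide to the exponent $1/3$. Suppose that the best connected nodes reach $M$ nodes in time $D\approx1/M$. Every node then keeps a packet from the source for a time of order at least $1/M$, so $T\gtrsim n/M$. Also, a pair of nodes joined in time less than $qD$ contributes about $1/M$ to $T$. Cut each of the $M^2$ connections of duration $D$ at time $2D/3$. If the cut point reaches fewer than $\sqrt M$ nodes in time $D/3$, the starting node must reach more than $\sqrt M$ cut points. Otherwise, reciprocity puts the nodes reached from the cut point within $2D/3$ of each other. Either way, about $M^{3/2}$ pairs are joined in time $2D/3$. For $q>2/3$ this suggests $T\gtrsim\max(n/M,\sqrt M)\ge n^{1/3}$.

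The proof iterates this cut. It must also ensure that the connections we count are not overtaken by fresher mutated packets, even when these connections are rare events.

In Sections~\ref{sec:scale}--\ref{sec:count}, the network is reciprocal, $w_\ell<1/2$, and $L=\log n\ge1$. Positive constants $c,C$ depend only on $p$ and $\ell$.

\subsection{Choosing the Time Scale}\label{sec:scale}

Let $\varphi_t(U)=\E|S_U(t)|$, $\Phi(t)=\max_x\varphi_t(\{x\})$ and $a_x(t)=\E|A_x(t)|$. The next bound is a martingale estimate in the spirit of Aldous \cite{Aldous}.

\begin{lemma}\label{lem:cov}
For all $x$ and $t$,
\[
\E\big[|A_x(t)|\,|S_x(t)|\big]\le\Phi(t)\big(a_x(t)+t\,a_x'(t)\big).
\]
This also holds for $q=1$, where $A_x=S_x$.
\end{lemma}

\begin{IEEEproof}
The Doob martingales of $|A_x(t)|$ and $|S_x(t)|$ are $\alpha_s=\varphi_{q(t-s)}(A_x(s))$ and $\sigma_s=\varphi_{t-s}(S_x(s))$, for $0\le s\le t$. Both are bounded, have finite variation, and jump only upward. Since $\varphi_r$ is subadditive and nodes are added one at a time, $\sigma_0$ and every jump of $\sigma$ are at most $\Phi(t)$. Hence
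\begin{align*}
\E[\alpha_t\sigma_t]&=\alpha_0\sigma_0+\E\sum_s\Delta\alpha_s\Delta\sigma_s\\
&\le\Phi(t)\Big(a_x(t)+\E\sum_s\Delta\alpha_s\Big).
\end{align*}
Between jumps, $\alpha$ decreases at rate $\partial_r\varphi_{qr}(A_x(s))|_{r=t-s}$. This rate has mean $a_x'(t)$, because $\E\varphi_{qr}(A_x(s))=a_x(s+r)$. As $\E\alpha_t=\alpha_0$, we get $\E\sum_s\Delta\alpha_s=t\,a_x'(t)$.
\end{IEEEproof}

Define $t_0$ by $t_0\Phi(t_0)=1/L$, and put $M=\Phi(t_0)/2\ge1/2$, so that $t_0M=1/(2L)$. Let $Z(t)$ be the number of nodes $x$ with $|S_x(t)|\ge M$.

\begin{lemma}\label{lem:scale}
We have $\Pp(Z(4t_0)\ge M)\ge(12L)^{-2}$ and
\begin{equation}\label{eq:early}
T\ge\frac{t_0}{4e^5}\sum_x\E|S_x(qt_0/2)| .
\end{equation}
\end{lemma}

\begin{IEEEproof}
The function $\Phi$ is nondecreasing and locally Lipschitz, with values in $[1,n]$. So there is $s\in(t_0,2t_0)$ at which $\Phi$ is differentiable and $\Phi'(s)\le L\Phi(s)/t_0$. Let node $o$ attain $\Phi(s)$. Then $\varphi_t(\{o\})$ has the same derivative as $\Phi(t)$ at $t=s$, and Lemma~\ref{lem:cov} with $q=1$ gives $\E|S_o(s)|^2\le3L\Phi(s)^2$. By the Paley--Zygmund inequality,
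\[
\Pp(|S_o(2t_0)|\ge M)\ge\Pp\big(|S_o(s)|\ge\tfrac12\Phi(s)\big)\ge\tfrac1{12L}.
\]
By reversal, with probability at least $1/(12L)$, at least $M$ nodes have open paths to $o$ during $[0,2t_0]$. Independently, with at least the same probability, $o$ reaches at least $M$ nodes during $[2t_0,4t_0]$. This proves the first claim.

Next, $a=\sum_xa_x$ is nondecreasing with values in $[n,n^2]$. So $a'(t)/a(t)\le4L/t_0$ on a subset of $[t_0/2,t_0]$ of length at least $t_0/4$. For $t$ in this subset, Jensen's inequality with weights $|A_x(t)|/a(t)$ and Lemma~\ref{lem:cov} give
\[
\sum_x\E\big[|A_x(t)|e^{-t|S_x(t)|}\big]\ge a(t)\,e^{-t\Phi(t)(1+4L)} .
\]
The right side is at least $e^{-5}a(t_0/2)$. Now apply \eqref{eq:low}.
\end{IEEEproof}

Since $|S_x|\ge1$, \eqref{eq:early} gives $n\le CTLM$. Theorem~\ref{thm}(a) will therefore follow once we show that
\begin{equation}\label{eq:goal}
M\le(CTL^3)^{\ell-1}.
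\end{equation}

Choose an integer $R$ so large that $\epsilon=1/(2R)$ satisfies
\begin{equation}\label{eq:eps}
2(1-w_\ell)(1-3\epsilon)\ge1 .
\end{equation}
This is possible because $w_\ell<1/2$. Put $\eta=1/(24R)$ and
\[
D_j=4t_0(1-\epsilon)^j,\quad z_j=\eta^jM,\quad \pi_j=\eta^j(12L)^{-2}.
\]
Let $J$ be the first index with $D_J\le qt_0/2$; it depends only on $p$ and $\ell$. The inequality $\Pp(Z(D_j)\ge z_j)\ge\pi_j$ holds for $j=0$ by Lemma~\ref{lem:scale}. If it holds for $j=J$, then \eqref{eq:early} gives $T\ge ct_0Mz_J\pi_J\ge cM/L^3$, which implies \eqref{eq:goal}.

We may therefore assume that it holds for some $j<J$ and fails for $j+1$. Writing $D,z,\pi$ for $D_j,z_j,\pi_j$, we have
\begin{equation}\label{eq:drop}
\Pp(Z(D)\ge z)\ge\pi,\quad \Pp\big(Z((1-\epsilon)D)\ge\eta z\big)<\eta\pi,
\end{equation}
where $qt_0/2\le D\le4t_0$, $cM\le z\le M$ and $\pi\ge c/L^2$.

\subsection{Paths That Deliver the Truth}\label{sec:quiet}

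Let $\omega$ be the Poisson process of marked arrows on a bounded time interval. An event is \emph{decreasing} if deleting arrows preserves it. We use two standard facts \cite[Thms.~4.4 and 20.4]{LP}. The Harris inequality states that decreasing events are positively correlated. The Mecke formula gives a measure $\rho$ on finite sets of arrows such that, for all measurable $f\ge0$,
\[
\E\sum_{\xi\subseteq\omega}f(\xi,\omega)=\int\E f(\xi,\omega\cup\xi)\,\rho(d\xi).
\]
The next lemma uses the ordering device familiar from the Boppana--Spencer proof of Janson's inequality \cite{BS}.

\begin{lemma}\label{lem:plant}
Let $\Gamma$ be a measurable family of finite sets of arrows, and let $\mathcal A$ be the event that $\omega$ contains a member of $\Gamma$. If $\mathcal C$ is decreasing and $\Pp(\omega\cup\xi\in\mathcal C)\ge\theta$ for all $\xi\in\Gamma$, then $\Pp(\mathcal A\cap\mathcal C)\ge\theta\,\Pp(\mathcal A)$.
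\end{lemma}

\begin{IEEEproof}
Fix a measurable total order on $\Gamma$. Let $\mathcal B_\xi$ be the decreasing event that $\omega\cup\xi$ contains no member of $\Gamma$ preceding $\xi$. Since $\omega$ is finite, on $\mathcal A$ it contains a unique first member. Hence
\begin{align*}
\Pp(\mathcal A\cap\mathcal C)&=\int_\Gamma\Pp(\mathcal B_\xi,\ \omega\cup\xi\in\mathcal C)\,\rho(d\xi)\\
&\ge\theta\int_\Gamma\Pp(\mathcal B_\xi)\,\rho(d\xi)=\theta\,\Pp(\mathcal A),
\end{align*}
by the Mecke formula and the Harris inequality.
\end{IEEEproof}

Call a set $U$ \emph{$r$-small} if $\Pp(|S_U(r)|\ge M)\le1/2$. Subsets of an $r$-small set are $r'$-small for all $r'\le r$. Let $0\le d\le q(1-\epsilon)D$ and $H=d/q+\epsilon D\le D$. A path $\gamma$ of duration $d$ is \emph{quiet} if there is a list of at most $2R$ pairs $(U,r)$, each with $U$ being $r$-small, such that for every $s\in[0,d]$ some pair on the list satisfies
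\begin{equation}\label{eq:quiet}
\gamma(s)\in U\quad\text{and}\quad r\ge H-s/q .
\end{equation}
Quietness is a deterministic property of the path. Let $P_d(u,v)$ be the probability that some quiet path of duration $d$ from $u$ to $v$ is open.

\begin{lemma}\label{lem:quiet}
There is a constant $C_1$ such that, with $\Omega=C_1T/t_0$, we have $\sum_{u,v}P_d(u,v)\le\Omega$ for all $d\le q(1-\epsilon)D$.
\end{lemma}

\begin{IEEEproof}
Fix $u$ and $v$. Stretch each quiet path from $u$ to $v$ by the factor $1/q$ in time, and regard its jumps as a set $\xi$ of honest arrows. These sets form a family $\Gamma$ with $\Pp(\mathcal A)=P_d(u,v)$. On $\mathcal A$ we have $v\in A_u(d/q)$. Let $\mathcal C=\{|S_u(H)|\le2RM\}$.

Take $\xi\in\Gamma$, coming from a quiet path $\gamma$. For each pair $(U,r)$ on its list, consider the nodes that $U$ reaches in $\omega$ during $[\max(0,H-r),H]$. With probability at least $1/2$, there are fewer than $M$ of them. By the Harris inequality, this holds for all pairs at once with probability at least $4^{-R}$.

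Now consider any path of duration $H$ from $u$ that is open in $\omega\cup\xi$. Just after its last arrow from $\xi$, or at time $0$ if it uses none, it is at $\gamma(s)$ at time $s/q$ for some $s$. From then on it uses only $\omega$. By \eqref{eq:quiet}, it ends in one of the sets just considered. Thus $\Pp(\omega\cup\xi\in\mathcal C)\ge4^{-R}$, and Lemma~\ref{lem:plant} gives
\[
\Pp\big(v\in A_u(d/q),\ |S_u(H)|\le2RM\big)\ge4^{-R}P_d(u,v).
\]
Restricting the integral in \eqref{eq:low} to $[d/q,H]$, we obtain
\[
T\ge\epsilon D\,e^{-2RMD}\,4^{-R}\sum_{u,v}P_d(u,v).
\]
The lemma follows, since $MD\le2$ and $D\ge qt_0/2$.
\end{IEEEproof}

\subsection{Counting Paths}\label{sec:count}

We now sort paths into light and heavy ones by induction on their duration. Similar classifications are used in extremal graph theory, e.g., in \cite{CJL}. Put
\[
D'=\frac{D}{2(1-w_\ell)},\quad Y_k=D'(1-w_k),\quad K=\frac{32\ell\,\Omega}{\pi z}.
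\]
Then $0=Y_1<\cdots<Y_\ell=D/2$, and $D'\le(1-3\epsilon)D$ by \eqref{eq:eps}. Moreover, $K\le CTL^2/(t_0M)\le CTL^3$. To prove \eqref{eq:goal}, it suffices to show that $M\le K^{\ell-1}$.

For $1\le i\le R$, let $r_i=(1-\epsilon-i\epsilon)D$. A path of duration $d\le D/2$ is \emph{safe} if, for each $i$, the set of nodes that it visits up to time $\min(d,i\epsilon D)$ is $r_i$-small. Initial segments of safe paths are safe. For $k=1,\dots,\ell$ in turn, we make the following definitions.
\begin{itemize}
\item A \emph{$k$-path} is a safe path of duration $Y_k$ whose position at time $Y_j$ is $j$-light for every $j<k$.
\item The \emph{load} $\Lambda_k(v)$ is the expected number of nodes that have an open $k$-path to $v$.
\item Node $v$ is \emph{$k$-light} if $\Lambda_k(v)\le K^{k-1}$, and \emph{$k$-heavy} otherwise.
\end{itemize}
Every node is $1$-light. Take two independent copies $\omega,\omega'$ of the arrows. Let $Q_k$ be the expected number of ordered pairs $(x,y)$ for which some $k$-path from $x$ open in $\omega$ and some $k$-path from $y$ open in $\omega'$ have the same endpoint.

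\begin{lemma}\label{lem:Q}
For $2\le k\le\ell$, we have $Q_k\le\Omega K^{k-2}$.
\end{lemma}

\begin{IEEEproof}
Let $(a,b)$ attain the minimum in \eqref{eq:w}. Keep $\omega$ on $[0,Y_k]$, and place the reversal of $\omega'|_{[0,Y_k]}$ on $[Y_k,2Y_k]$. By reciprocity, the result has the law of the arrows on $[0,2Y_k]$. Two $k$-paths with a common endpoint become the two halves of one open path from $x$ to $y$.

Cut this path at times $Y_a$ and $2Y_k-Y_b$. The first piece is an $a$-path from $x$ to an $a$-light node $u$. The last piece is the reversal of a $b$-path from $y$ to a $b$-light node $v$. By \eqref{eq:w}, the middle piece has duration
\[
d=D'(w_a+w_b-2w_k)=qD'w_a=q(D'-Y_a).
\]

We claim that the middle piece is quiet. For each of the two $k$-paths and each $i\le R$, put on the list the set that it visits up to time $\min(Y_k,i\epsilon D)$, paired with $r_i$. At its own time $s$, the middle piece is at a node that one of the two $k$-paths has visited by time $\min(Y_a+s,Y_k)$. This node lies in a listed set whose index satisfies $i\epsilon D\le Y_a+s+\epsilon D$. For this index,
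\begin{align*}
r_i&\ge(1-2\epsilon)D-Y_a-s\\
&\ge\epsilon D+D'-Y_a-s/q=H-s/q,
\end{align*}
which proves the claim.

The three pieces use disjoint time intervals. A union bound over $u,v$, independence and Lemma~\ref{lem:quiet} give
\[
Q_k\le\sum_{\substack{u\ a\text{-light}\\ v\ b\text{-light}}}\Lambda_a(u)P_d(u,v)\Lambda_b(v)\le\Omega K^{a+b-2},
\]
as required.
\end{IEEEproof}

Call a node $x$ \emph{bad} if either of the following holds, and \emph{good} otherwise:
\begin{enumerate}
\item for some $i\le R$, the set $S_x(i\epsilon D)$ is not $r_i$-small;
\item for some $k<\ell$, an open $k$-path from $x$ ends at a $k$-heavy node.
\end{enumerate}
If $x$ is good, then every open path of duration $D/2$ from $x$ is safe. By induction on $k$, its initial segment of duration $Y_k$ is a $k$-path, so the whole path is an $\ell$-path.

We first bound the number of bad nodes of the first kind. Fix $i$, and condition on the arrows up to time $i\epsilon D$. Each node that is bad for this $i$ has conditional probability more than $1/2$ of being counted in $Z((1-\epsilon)D)$. So with conditional probability at least $1/3$, at least a quarter of these nodes are counted. By \eqref{eq:drop}, the probability that there are $4\eta z$ or more of them is at most $3\eta\pi$. Summing over $i$, there are fewer than $z/6$ bad nodes of the first kind, except with probability at most $\pi/8$.

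For the second kind, let $\beta_k$ be the expected number of nodes with an open $k$-path to a $k$-heavy node. Given $\omega$, each such node contributes at least $K^{k-1}$ to the conditional expectation of the pair count defining $Q_k$. Lemma~\ref{lem:Q} thus gives $\beta_k\le\Omega/K$. By Markov's inequality, there are fewer than $z/4$ bad nodes of the second kind, except with probability at most $4\ell\Omega/(Kz)=\pi/8$.

The same bounds apply to the reversal of the arrows on $[0,D]$. By \eqref{eq:drop}, with probability at least $\pi/2$, we have $Z(D)\ge z$ and fewer than $z/2$ bad nodes in each direction. On this event, at least $z/2$ good nodes $x$ have $|S_x(D)|\ge M$. As $z\le M$, each of them reaches at least $M/2$ nodes $y$ that are good for the reversed arrows. An open path from such an $x$ to such a $y$ splits at time $D/2$ into an $\ell$-path from $x$ and a reversed $\ell$-path from $y$. Therefore
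\[
\frac{\pi zM}{8}\le Q_\ell\le\Omega K^{\ell-2}=\frac{\pi z}{32\ell}K^{\ell-1}.
\]
This gives $M\le K^{\ell-1}$ and proves Theorem~\ref{thm}(a).

\subsection{A Tree That Attains the Exponent}

We now prove Theorem~\ref{thm}(b). Here $n$ is large, and constants may also depend on $\lambda_e,\lambda_s,\lambda$. Let $k=\ell-1\ge2$, so that $w_k>1/2$ and $\zeta=1/(2(1-w_k))>1$. Choose $\delta>0$ such that $q'=q+2\delta<\min(1,q\zeta)$. With $\kappa=\min\{1,\lambda/(2\lambda_s)\}$ and a large constant $C_0$, set
\begin{gather*}
B=\lfloor(\kappa n)^{1/\ell}\rfloor,\quad m=B^k,\quad g=\lceil e^{\sqrt{\log n}}\rceil,\\
h=\lceil C_0\log n\rceil,\quad y_j=2h\zeta(1-w_j)\quad(1\le j\le k).
\end{gather*}
Let $h_0=0$, $h_1=1$ and $h_j=\lceil y_j\rceil$ for $2\le j\le k$. Then $h_0<h_1<\cdots<h_k=h$.

The tree consists of a core and a tail. The \emph{core} has its root at height $h$ and its leaves at height $0$. Nodes at heights $h_1,\dots,h_k$ have $B$ children, and all other non-leaf nodes have one child. So the core has $m$ leaves and at most $m(h+1)=o(n)$ nodes. For any node $u$, let $e_u$ be its largest graph distance to a core leaf. A core node at height $x$ has $e_u=2h-x$.

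The \emph{tail} holds the remaining nodes and is attached to the root by one link. A tail node at distance $x$ from the root has $e_u=h+x$. It has $g$ children if $e_u\in\{4h,8h,16h,\dots\}$, and one child otherwise. We add tail nodes in breadth-first order until the tree has $n$ nodes. At most $\lceil\log_gn\rceil$ branching levels are needed, so $h\le e_u\le e^{O(\sqrt{\log n})}$ for every node $u$.

Every link has rate $m\lambda_s/n$ in each direction, which is rate $m$ in rescaled time. All degrees are at most $B+1$, so each node transmits with total rate at most $2B^\ell\lambda_s/n\le\lambda$.

Say that $v$ is \emph{close to} $u$ if $\operatorname{dist}(u,v)\le q'e_u$, and let $N_u\ge1$ be the number of such $v$.

\begin{lemma}\label{lem:tree}
If $C_0$ is large enough, then $F_u\le4e_uN_u/m+3/n$ for every node $u$.
\end{lemma}

\begin{IEEEproof}
On a tree, $\Pp(v\in S_u(t))$ is the probability that a Poisson variable with mean $mt$ is at least $\operatorname{dist}(u,v)$. For $A_u(t)$, the mean is $qmt$. Let $s_i=(1+i\delta/3)e_u/m$ for $i=1,2,3$. Since $e_u\ge C_0\log n$, the Chernoff bound shows that each core leaf is missing from $S_u(s_1)$ with probability at most $n^{-2}$. Likewise, each node that is not close to $u$ lies in $A_u(s_3)$ with probability at most $n^{-2}$.

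The source updates the core leaves with total rate $m$, so $\Pp(\tau_u>s_2)\le1/n+e^{-\delta e_u/3}\le2/n$. Also $\nu\ge m$, so $e^{-\nu(s_3-s_2)}\le1/n$. Finally, $s_3\le2e_u/m$ and $\E|A_u(s_3)|\le2N_u$. Now apply \eqref{eq:up}.
\end{IEEEproof}

We first sum $N_u$ over the core. Pairs of core nodes in which one is an ancestor of, or equal to, the other number $O(mh^2)$. The tail starts with a path of $3h$ nodes, so at most $2h$ tail nodes are close to any core node. This adds another $O(mh^2)$ pairs.

In every remaining pair $(u,v)$, the lowest common ancestor is at some height $h_j$. Let the heights of the two nodes be $x_u\in[h_{a-1},h_a)$ and $x_v\in[h_{b-1},h_b)$, where $a,b\le j$. Then $x_u\le y_a$ and $x_v\le y_b$. If $j\ge a+b$, then \eqref{eq:w} gives $2y_j\ge2y_{a+b}\ge2h\zeta q+py_a+y_b$, and hence
\begin{align*}
\operatorname{dist}(u,v)&\ge2y_j-x_u-x_v\\
&\ge q(2h\zeta-x_u)\ge q\zeta e_u>q'e_u .
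\end{align*}
So $v$ can be close to $u$ only if $j\le a+b-1$. For each such triple $(a,b,j)$, the number of pairs is at most
\[
h^2B^{k-j}B^{j-a+1}B^{j-b+1}\le h^2mB .
\]
By Lemma~\ref{lem:tree}, the core contributes $O(Bh^3)$ to $T$.

Next, let $u$ be a tail node. A core node can be close to $u$ only if $e_u\le h/(1-q')$. There are at most $hg^{O(1)}$ such tail nodes, and for them we use $F_u\le1$. For any other tail node $u$, the nodes $v$ close to $u$ form a subtree of the tail on which $(1-q')e_u\le e_v\le2e_u$. This range contains $O(1)$ branching levels, so $N_u\le2e_ug^{O(1)}$. By Lemma~\ref{lem:tree}, the tail contributes at most $(n/m)e^{O(\sqrt{\log n})}$ to $T$. Both $B$ and $n/m$ are $O(n^{1/\ell})$, which proves Theorem~\ref{thm}(b).

\section{Analysis and Numerical Results}\label{sec:analysis}

Fix $\lambda_e,\lambda_s,\lambda$, and let $T_{\min}$ be the infimum of $T$ over reciprocal networks on $n$ nodes with budget $\lambda$. Theorem~\ref{thm} gives
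\[
T_{\min}=n^{1/\ell+o(1)}\qquad\text{for }p_{\ell-1}<p<p_\ell .
\]
The same holds if the budget is removed, or if only trees are allowed. Table~\ref{tab} lists the first steps, obtained by evaluating \eqref{eq:w} exactly. At $p=p_\ell$, part (a) with $\ell+1$ and part (b) with $\ell$ give $n^{1/(\ell+1)-o(1)}\le T_{\min}\le n^{1/\ell+o(1)}$. We do not determine the exponent at these isolated points.

\begin{table}[t]
\caption{The first four steps of the worst-case exponent.}\label{tab}
\centering
\begin{tabular}{c|c|c|c}
$\ell$ & $w_\ell$ at $p=p_\ell$ & $p_\ell$ & $T_{\min}$ on $(p_{\ell-1},p_\ell)$\\ \hline
3 & $(1+3p)/4$ & $1/3$ & $n^{1/3+o(1)}$\\
4 & $(1+7p)/8$ & $3/7$ & $n^{1/4+o(1)}$\\
5 & $(1+5p+2p^2)/8$ & $1/2$ & $n^{1/5+o(1)}$\\
6 & $(1+p)(1+3p)/8$ & $(\sqrt{13}-2)/3$ & $n^{1/6+o(1)}$
\end{tabular}
\end{table}

When $p$ is close to $1$, the exponent is positive but very small. Let $\theta=\frac12\log_2(1/p)$. For $a+b=k$,
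\[
\tfrac12\big(pa^{-\theta}+b^{-\theta}\big)\ge\sqrt p\,(ab)^{-\theta/2}\ge k^{-\theta},
\]
so $w_k\ge k^{-\theta}$ by induction. In the other direction, $w_{2k}\le(1-q/2)w_k$, so $w_{2^j}<e^{-qj/2}$ for $j\ge1$. The latter bound shows that $p_k\to1$. Together, the two bounds give, for $p_{\ell-1}<p<p_\ell$,
\[
\frac{2\log2}{\log(1/p)}\le\log_2\ell\le\Big\lceil\frac{2\log2}{1-p}\Big\rceil .
\]
Hence the exponent $1/\ell$ has order $\exp(-2(\log2)^2/(1-p))$ as $p\to1$.

Next, the polynomial guarantee fails without reciprocity, for every fixed $p\in(0,1)$. Take a tree of one-way links directed away from its root, made of a path of $h=\lceil C_0\log n\rceil$ links followed by a binary tree of depth $O(\log n)$. Add a one-way link from every other node to the root. Give each link rate $\lambda/3$, which respects the budget and is $\mu=\Theta(n)$ in rescaled time. Choose $\delta>0$ with $q(1+\delta)<1$. For a node $u$ at depth $d\ge h$, put $s_i=(1+i\delta/4)d/\mu$. As in Lemma~\ref{lem:tree}, for large $C_0$ the following hold except with probability $O(1/n)$: the root lies in $S_u(s_1)$, $S_u(s_2)=\mathcal N$, $\tau_u\le s_3$, and the root does not lie in $A_u(s_4)$. The last event implies $|A_u(s_4)|\le d$. Then \eqref{eq:up} with $s=s_3$ and $t=s_4$ gives $F_u=O((\log n)^2/n)$, and so $T=O(\log^2n)$.

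Finally, the guarantee also depends on truth winning ties. Suppose that nodes reject repeated copies of a version, as in \cite{MSU}. Take a reciprocal ring, fix $n$, and let the link rates tend to infinity. In the limit, each version that enters the ring reaches all nodes before the next source update. A node at distance $d$ from the entry point is then truthful with probability at most $q^d$. The limiting expected number of truthful nodes is therefore at most $2/p$, whatever $n$ is. Under the rule of \cite{KU}, Theorem~\ref{thm}(a) excludes such a collapse for every reciprocal topology and every choice of rates.

\end{document}
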